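# The Price of Computation in Constrained Linear-Quadratic Tracking: An Optimal Computation Governor and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case closed-loop cost of limiting a constrained linear-quadratic controller to $\ell$ first-order iterations per time instant. Consider a setpoint change of size $d$ between equilibria with constraint margin $\delta$. Let $V$ be the optimal constrained cost over a horizon $N$, and set $\ell^*=\min\{\sqrt{NV}/\delta,\ V/\delta^2\}$. For every stabilizable plant and every $\ell\ge1$, a computation governor combined with the Alternating Direction Method of Multipliers (ADMM) enforces all constraints and exceeds $V$ by
$$O\big(d^2\min\{(\ell^*/\ell)^{1/2},\ (\ell^*/\ell)^2\}\big).$$
Conversely, no controller that accesses the constraint set through projections can improve on this order, even with randomization, parallel projections, and offline preprocessing. With one iteration per instant the plant settles in $O(N+\sqrt{\ell^*})$ steps, although a single accurate solve of the optimal control problem can require $\Omega(\ell^*)$ iterations.

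**Keywords:** Model Predictive Control, Computation Governor, ADMM, Regret, Oracle Complexity

## 1 Introduction

Model Predictive Control (MPC) often runs on hardware that allows only a few optimizer iterations per sampling period. A Computation Governor (CG) responds by slowing the reference command, and so trades tracking performance for computation. This paper identifies the best rate at which that trade can be made.

The CG was introduced for interior-point methods by Leung, Permenter, and Kolmanovsky [2, 3]. Van Leeuwen and Kolmanovsky [1] combined it with ADMM and constraint tightening, and proved recursive feasibility, stability, and convergence of the modified reference. Their optimizer runs until a tolerance is met. Their analysis needs a small-gain condition and estimates of Lipschitz constants and of a linear convergence rate. The saving in computation is shown by simulation, the loss in performance is not bounded, and less conservative designs are left open.

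Other work addresses parts of the question. Time-distributed optimization is stabilizing once the budget exceeds a problem-dependent threshold [4, 5]. Above such a threshold, Karapetyan et al. [6] bound the excess closed-loop cost under input constraints. With state constraints, tightening gives feasible solutions after sufficiently many dual iterations [7, 8]. Feasible-iterate schemes are safe for any budget [9], but this does not say how close they come to the optimal cost. We know of no plant-independent bound on the excess cost that holds for every budget under state constraints, and of no lower bound for this problem that applies to all first-order controllers.

The contributions are (i) a CG that is feasible and converges in finite time for every budget, with no tuning constants, (ii) bounds on its settling time and on its excess cost over the *untightened* optimum (Theorem 1), (iii) matching lower bounds (Theorem 2), and (iv) a quadratic separation between completing a maneuver and solving its Optimal Control Problem (OCP) once (Corollary 3).

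Several tools are borrowed. Averaging delayed copies of a command is the principle of input shaping [10]; see [11] for its relation to reference governors. ADMM with a growing penalty is analyzed by Xu [12], and averaged iterates whose cost lies below the optimum are familiar from accelerated dual methods [13]. Chains of hidden random directions come from Nemirovski [14] and Woodworth and Srebro [15]. The new steps are to use the reference to average out the optimizer's residual, and to construct a plant on which nothing does better.

Section 2 fixes notation and Section 3 states the problem. Section 4 gives the governor and Section 5 the optimizer. Section 6 proves the upper bound. Section 7 constructs the worst-case example and draws the consequences.

## 2 Notation

For a state-control pair $y=(x,u)$, the norm and inner product are those of the stage cost, $|y|^2=x^TQx+u^TRu$. For all other vectors they are Euclidean, and $\mathbb B$ is the closed unit ball. For a sequence, $\|y\|^2=\sum_{k\ge0}|y_k|^2$. Matrices act on sequences stage by stage. We write $\Pi_{\mathcal C}$ for the projection onto $\mathcal C$, and $c_+=\max\{c,0\}$.

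## 3 MPC Tracking Problem

Consider the constrained system
$$x_{t+1}=Ax_t+Bu_t,\qquad Ey_t\in\mathcal C,\qquad y_t=(x_t,u_t).\tag{1}$$
References $v$ range over a convex set $\mathcal V$. The corresponding equilibria are $y_v=Gv$, where $[A-I\ \ B]\,G=0$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $Q,R\succ0$, the set $\mathcal C$ is closed and convex, and $|Ey|\le|y|$ for all $y$.

The last condition is a normalization, obtained by scaling $E$ and $\mathcal C$ together.

**Assumption 2.** For a known $\delta>0$, we have $Ey_v+\delta\mathbb B\subseteq\mathcal C$ for all $v\in\mathcal V$.

This is the steady-state margin of [1, Assumption 5].

### 3.1 Regret

The plant rests at $y_{v^-}$, and the command $v$ arrives at $t=0$. Translate the coordinates and $\mathcal C$ so that $y_v=0$. Let $a$ denote the initial equilibrium in these coordinates, and let $d=|a|$.

A *plan* is a sequence $y_0,\dots,y_{N-1}$ that obeys the dynamics and takes the initial state to $x_N=0$. It need not satisfy the constraints. We extend it to a trajectory on $\mathbb Z$ by $y_k=a$ for $k<0$ and $y_k=0$ for $k\ge N$.

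The plans form an affine set $\mathcal Y$, which we assume nonempty. This holds whenever $N$ is at least the state dimension $n_x$, because the equilibria of a stabilizable system lie in its reachable subspace. With $\mathcal Z=\mathcal C^N$, the OCP is
$$V=\min\{\|y\|^2:\ y\in\mathcal Y,\ Ey\in\mathcal Z\}.\tag{2}$$
The closed-loop cost is $J=\sum_{t\ge0}|y_t|^2$, and the *regret* is $J-V$.

**Remark 1.** As $N\to\infty$, $V$ decreases to the infinite-horizon constrained optimum, which no feasible controller can beat, exact MPC included. Indeed, a feasible trajectory of finite cost tends to zero within the reachable subspace, so it can be ended by a deadbeat maneuver of vanishing size. The regret bound of Theorem 1 is at most $12d^2\sqrt{V/\ell}/\delta$ for every $N$, so it remains meaningful in this limit.

### 3.2 Computation Budget

A *controller with budget $(\ell,W)$* knows all problem data except $\mathcal C$, which it accesses through $\Pi_{\mathcal C}$. A *round* is a batch of at most $W$ projections.

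- Before choosing each $u_t$, the controller may perform $\ell$ rounds, each depending on all earlier answers.
- Before the command arrives, it may perform $W$ projections adaptively.
- Randomization, memory, and all other computation are free.

An iteration of ADMM or of a dual gradient method for (2) is one round with $W=N$. Projections onto scaled and translated copies of $\mathcal C$ are also covered.

Define the *critical budget* $\ell^*$ and the *load* $\omega$ by
$$\ell^*(V)=\min\Big\{\frac{\sqrt{NV}}{\delta},\ \frac{V}{\delta^2}\Big\},\qquad \omega=\frac{\ell^*(V)}{\ell}.\tag{3}$$

## 4 Computation Governor

The governor selects a plan $y$ and weights $\kappa_t\ge0$, $t\geq 0$, with $\sum_t\kappa_t\le1$. It moves the reference by $\hat v_t=\hat v_{t-1}+\kappa_t(v-v^-)$, starting from $\hat v_{-1}=v^-$. Each increment launches a scaled copy of the plan, so the plant follows
$$(\kappa*y)_t:=a+\sum_{s\ge0}\kappa_s\,(y_{t-s}-a).\tag{4}$$
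By linearity and time invariance, (4) is a trajectory from the given initial state. Only the terms with $s\le t$ are nonzero. It is generated in receding-horizon form by
$$\hat y_{k|t}=\hat y_{k+1|t-1}+\kappa_t(y_k-a),\qquad k=0,\dots,N,$$
with $\hat y_{k|-1}=a$ and $\hat y_{N+1|t}=\hat y_{N|t}$. The control part of $\hat y_{0|t}$ is applied.

After $j$ iterations the optimizer must return $\bar y\in\mathcal Y$ and $\bar z\in\mathcal Z$ such that, with $r=\|E\bar y-\bar z\|$,
$$U:=\|\bar y\|^2+\frac{j^2}{10}\,r^2\ \le\ V.\tag{5}$$
The number $U$ can be computed online.

Let $y^1$ be the minimizer of $\|y\|$ over $\mathcal Y$, that is, the unconstrained solution. Let $\nu^q$ be the ramp of length $q$, with $\nu^q_s=1/q$ for $0\le s<q$ and $\nu^q_s=0$ otherwise.

**Algorithm 1.** For $M=1,2,\dots$, at time $t=M-1$:

1. Perform $\ell$ further iterations, so that $j=\ell M$. Compute $\bar y$, $r$, and $U$.
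2. If $\ell^*(U)\le\ell M^2/9$, set
$$\theta=\frac{2r}{2r+\delta\sqrt M},\qquad L=\begin{cases}\lfloor 4U/\delta^2\rfloor+1,& U\le N\delta^2,\\ 2N+M,&U>N\delta^2.\end{cases}$$
Stop iterating. Execute $\bar y$ with the weights $(1-\theta)\nu^M+\theta\nu^L$, starting at the current instant.
3. Otherwise, if $\|y^1\|^2\le M\delta^2$, stop iterating. Execute $y^1$ with the weights $\nu^M$, starting at the current instant.
4. Otherwise, set $\kappa_t=0$ and remain at $a$.

The ramp $\nu^M$ reduces the effect of the residual by a factor $\sqrt M$. The fraction $\theta$ is released slowly enough to stay well inside the constraints, and its slack absorbs what remains of the residual. The constraint tightening is thus produced by the reference, and the OCP itself is never tightened.

## 5 ADMM Algorithm

Let $\rho_j=j/5$. The first iteration computes $y^1$, $z^1=\Pi_{\mathcal Z}(Ey^1)$, and $\mu^1=\rho_1(Ey^1-z^1)$. For $j\ge2$,
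$$\begin{aligned}
z^j&=\Pi_{\mathcal Z}\big(Ey^{j-1}+\mu^{j-1}/\rho_j\big),\\
y^j&=\arg\min_{y\in\mathcal Y}\ \tfrac12\|y\|^2+\langle\mu^{j-1},Ey\rangle+\tfrac{\rho_j}2\|Ey-z^j\|^2,\\
\mu^j&=\mu^{j-1}+\rho_j(Ey^j-z^j).
\end{aligned}\tag{6}$$
Each iteration consists of one round and one linear-quadratic problem without inequality constraints. The output $(\bar y,\bar z)$ is the average of $(y^i,z^i)$, $i\le j$, with weights proportional to $\rho_i$.

**Lemma 1.** *This output satisfies (5) for every $j\ge1$.*

The proof is a telescoping argument of the kind used in [12]. It is given in Appendix A.

**Remark 2.** The analysis below applies to any optimizer that satisfies (5).

## 6 Recursive Feasibility, Convergence, and Regret

### 6.1 Constant Reference

We may assume that $\mathcal C$ is not the whole space. Define the signed margin
$$\sigma(s)=\inf_{|g|=1}\ \sup_{z\in\mathcal C}\ \langle g,z-s\rangle .$$
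This function is concave and $1$-Lipschitz, and $\sigma(s)\ge0$ if and only if $s\in\mathcal C$. By Assumption 2, $\sigma\ge\delta$ on the segment from $0$ to $Ea$.

**Lemma 2.** *Let $y\in\mathcal Y$, $z\in\mathcal Z$, and $r=\|Ey-z\|$. Suppose $0\le\kappa_s\le1/q$ and $\sum_s\kappa_s\le1$. Then for every $t$,*
$$\sigma\big(E(\kappa*y)_t\big)\ \ge\ \max\Big\{-\frac r{\sqrt q},\ \ \delta-\frac{N\delta+\sqrt N\,r}{q},\ \ \delta-\frac{\|y\|}{\sqrt q}\Big\}.\tag{7}$$
*Furthermore,*
$$\|\nu^q*y\|^2\le\|y\|^2+d^2(q-1)/2.\tag{8}$$

*Proof.* Let $\lambda=\sum_{k=0}^{N-1}\kappa_{t-k}$ be the weight in transit at time $t$. Then $\lambda\le\min\{1,N/q\}$ and $\sum_{k=0}^{N-1}\kappa_{t-k}^2\le\lambda/q$. We can write
$$(\kappa*y)_t=(1-\lambda)a'+\sum_{k=0}^{N-1}\kappa_{t-k}\,y_k,$$
where $a'$ lies on the segment from $0$ to $a$.

Apply $E$ and replace each $Ey_k$ by $z_k$. By concavity, the resulting point has margin at least $(1-\lambda)\delta$. By Cauchy–Schwarz, the replacement moves the point by at most $r\sqrt{\lambda/q}$. The bounds $\lambda\le1$ and $\lambda\le N/q$ now give the first two terms of (7).

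For the third term, $(1-\lambda)Ea'$ has margin at least $\delta$, and the sum has norm at most $\|y\|/\sqrt q$.

Finally, the plan delayed by $s$ steps costs $\|y\|^2+sd^2$. Averaging over $0\le s<q$ and using convexity gives (8). ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\ell\ge1$.*

*(a) Algorithm 1 satisfies the constraints at all times and reaches the commanded equilibrium in finite time, even if (2) is infeasible. The constraints also hold if the reference is frozen at any instant.*

*(b) If (2) is feasible, then*
$$J-V\ \le\ 12\,d^2\min\{\sqrt\omega,\ 27\omega^2\}.\tag{9}$$
*Moreover, $y_t=0$ for all $t\ge5N+6\sqrt\omega$, and at most $\ell(1+3\sqrt\omega)$ iterations are performed in total.*

*Proof.* **Feasibility.** The test in Step 3 holds for large $M$, so the algorithm stops iterating. The weights have finite support and sum to one, which gives finite-time convergence.

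If the algorithm stops in Step 3, the third term of (7) is nonnegative for $y=y^1$ and $q=M$.

Suppose it stops in Step 2. We claim that $E(\nu^L*\bar y)_t$ has margin at least $\delta/2$.

- If $U\le N\delta^2$, then $L\ge4\|\bar y\|^2/\delta^2$, and the third term of (7) gives the claim.
- If $U>N\delta^2$, then $\sqrt{NU}=\delta\ell^*(U)\le\delta\ell M^2/9$. The definition of $U$ gives $r\le\sqrt{10U}/(\ell M)$. Hence $\sqrt N r\le\sqrt{10}\,\delta M/9\le\delta M/2$, and the second term of (7) with $q=2N+M$ gives the claim.

The map $\kappa\mapsto\kappa*\bar y$ is affine. By concavity and the first term of (7), the closed-loop margin is at least
$$-(1-\theta)\frac r{\sqrt M}+\theta\,\frac\delta2=0.$$
Freezing the reference truncates the ramps. Truncated ramps still satisfy the hypotheses of Lemma 2, so the same bounds hold. This proves (a).

**Stopping time.** Let $M$ be the final value. If $M\ge2$, the test in Step 2 failed at $M-1$. Since $\ell^*$ is increasing, (5) gives
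$$M-1\le3\sqrt\omega,\tag{10}$$
and this also holds for $M=1$. The bound on the number of iterations follows.

In Step 2, put $\hat H=\min\{N,U/\delta^2\}$. Both definitions of $L$ give
$$L-1\le4\hat H+M-1.\tag{11}$$
In either step, therefore, the last nonzero weight occurs by time $2(M-1)+4N$. The plant is at the target $N$ steps later, which gives the settling time.

**Cost.** Waiting costs $d^2(M-1)$. If the algorithm stops in Step 3, then (8), (10), and $\|y^1\|^2\le V$ give
$$J-V\le\tfrac32d^2(M-1)\le12d^2\sqrt\omega .$$

Suppose it stops in Step 2, and let $X=\|\bar y\|^2+d^2(M-1)/2$. By (8) and (11),
$$\|\nu^M*\bar y\|\le\sqrt X,\qquad \|\nu^L*\bar y\|\le\sqrt{X+2d^2\hat H}\le\sqrt X+d\sqrt{2\hat H}.$$
Since $\theta\le2r/(\delta\sqrt M)$, the triangle inequality gives
$$J\le d^2(M-1)+(\sqrt X+br)^2,\qquad b^2=\frac{8d^2\hat H}{M\delta^2}.$$
Let $\alpha=(\ell M)^2/10$, so that $U=\|\bar y\|^2+\alpha r^2$. Using $\sqrt X\le\|\bar y\|+d\sqrt{(M-1)/2}$ and Young's inequality twice,
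$$2br\sqrt X\le\alpha r^2+\frac{b^2\|\bar y\|^2}{\alpha}+b^2r^2+\frac{d^2(M-1)}2 .$$
Put $\hat\omega=\ell^*(U)/\ell$, and note that $\ell^*(U)^2=\hat HU/\delta^2$. Collecting terms,
$$J\le U+2d^2(M-1)+\frac{2b^2U}\alpha=U+2d^2(M-1)+\frac{160\,d^2\hat\omega^2}{M^3}.\tag{12}$$
Here $U\le V$ and $\hat\omega\le\omega$, and the stopping test gives $M\ge3\sqrt{\hat\omega}$. With (10),
$$J-V\le\big(6+\tfrac{160}{27}\big)d^2\sqrt\omega\le12d^2\sqrt\omega.$$

If $\omega>1/9$, then $\sqrt\omega\le27\omega^2$ and (9) follows. If $\omega\le1/9$, the algorithm stops in Step 2 with $M=1$, and (12) gives $J-V\le160d^2\omega^2$. This also implies (9). ∎

### 6.2 Varying References

Let $N\ge n_x$. Whenever the command changes, freeze the reference. By (4), the plant comes to rest within $N$ steps at the equilibrium of $\hat v_t\in\mathcal V$. Then restart Algorithm 1 with the current command. Applying Theorem 1 to each restart gives the following.

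**Corollary 1.** *For every command sequence in $\mathcal V$ and every $\ell\ge1$, the constraints hold at all times. If the command is constant from time $t_1$ on, the last restart occurs by time $t_1+N$, and the conclusions of Theorem 1 hold from that restart.*

**Remark 3.** Feedback is added by applying $u_t=\hat u_{0|t}-K(x_t-\hat x_{0|t})$ with $A-BK$ Schur. The error $x_t-\hat x_{0|t}$ then has exponentially stable dynamics that do not involve the optimizer, so no small-gain condition arises. Bounded disturbances are handled by the usual tube tightening [16], provided Assumption 2 holds for the tightened set.

## 7 Worst-Case Example

**Theorem 2.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $\ell,W\ge1$ and $N\ge5$ be integers, let*
$$0<16\delta\le\bar d,\qquad \bar d^{\,2}\le\bar V\le N\bar d^{\,2},\tag{13}$$
*and put $\bar\omega=\ell^*(\bar V)/\ell$. Then there are data $(A,B,Q,R,E,G,\mathcal V,v^-)$ and a finite family of pairs $(\mathcal C,v)$ such that:*

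*(a) Every member satisfies Assumptions 1 and 2, $\mathcal C$ is a polytope, $d\le\bar d$, and $V\le\bar V$.*

*(b) Run any controller with budget $(\ell,W)$ on a uniformly random member. With probability at least $9/10$, it violates a constraint or has*
$$J-V\ \ge\ c\,\bar d^{\,2}\min\{\sqrt{\bar\omega},\ \bar\omega^2\}.$$

*(c) If $\bar\omega\ge N^2/c$, then with probability at least $9/10$ the controller violates a constraint or has $x_t\ne0$ for all $t\le c\sqrt{\bar\omega}$.*

Condition (13) says that the step is large compared with the margin, and that $\bar V$ lies between the costs of waiting for one step and for a whole horizon. We have not optimized $c$; the proof gives $c=2^{-42}$.

The plant below has two features. Moving quickly requires inputs along hidden directions, and each round reveals only one of them. A controller that has not found them all can obtain slack only by staying short of the target for a long time.

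### 7.1 Construction

In this section $L$ and $M$ are parameters of the plant. Set
$$H=\min\Big\{N,\frac{\bar V}{\delta^2}\Big\},\quad L=\Big\lfloor\min\Big\{\frac N5,\frac{\bar V}{64\delta^2}\Big\}\Big\rfloor,\quad D=\frac{\bar d}2,\quad h=\frac1{16}\sqrt{\frac{\bar V}H},\quad\epsilon=\frac{2\delta}D,$$
$$\Omega=\frac{Lh}{34\,\ell\delta},\qquad T=\max\{1,\lfloor\sqrt\Omega\rfloor\},\qquad M=\min\{T,L\},\qquad n=\ell T+1,$$
$$S=h\sqrt L,\qquad\Delta=\frac{D^2T}{16}\min\{1,\Omega^2\},\qquad\Gamma=\min\{S^2,\Delta\},$$
$$\beta=\frac1D\sqrt{\frac\Gamma{2nM}},\qquad\eta=\frac{\min\{\beta D/4,\ \delta\}}{n+1}.$$
From (13) we have $L\ge1$ and $H/128\le L\le H/5$. Also $\ell^*(\bar V)=\sqrt{H\bar V}/\delta$. It follows that
$$h\le\frac D8,\quad\epsilon\le\frac14,\quad S^2\le\frac{\bar V}{1280},\quad\Omega\ge2^{-17}\bar\omega,\quad\Delta\ge\frac{D^2}{32}\min\{\sqrt\Omega,\Omega^2\}.\tag{14}$$
Let $e_0,\dots,e_n$ be independent and uniform on $\{\pm1/\sqrt m\}^m$. These unit vectors index the family. The dimension $m$ is fixed in Appendix B.

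**Plant.** The plant is a delay line with
$$u_t=(p_{t+1},w^1_{t+1},\dots,w^n_{t+1})\in(\mathbb R^m)^{n+1},\qquad x_t=(u_{t-1},\dots,u_{t-L-M}).$$
It is controllable. The equilibrium $y_v$ has $p\equiv v$ and all $w^i\equiv0$. Take $\mathcal V=D\mathbb B$, $v^-=0$, and $v=-De_0$. After the translation of Section 3.1, $p_t=De_0$ and $w^i_t=0$ for $t\le0$, and the target is $0$.

**Constrained output.** At time $t$, put $\tau=t-L+1$ and define
$$\xi_t=\epsilon\Big(p_{\tau-M}-\frac1L\sum_{k=0}^{L-1}p_{\tau+k}\Big),\qquad w^0_\tau=\beta\,(p_{\tau-M}-p_\tau).$$
Let
$$Ey_t=(\xi_t,b_0,b_0',\dots,b_{n-1},b_{n-1}'),\qquad b_i=w^i_\tau,\quad b'_i=w^{i+1}_\tau .$$
This is a linear function of $x_t$. It vanishes at every $y_v$, so the translation does not affect $\mathcal C$.

**Constraint set.** Let $\Lambda=\max\{2\delta,\beta D\}$, and fix a polytope $\mathcal B\subset\mathbb R^m$ with $\Lambda\mathbb B\subseteq\mathcal B\subseteq2\Lambda\mathbb B$. Let $\mathcal C$ consist of the points $s=(\xi,b_0,b_0',\dots)\in\mathcal B^{2n+1}$ satisfying
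$$\langle\xi,e_0\rangle_++\frac1{\sqrt n}\sum_{i=0}^{n-1}\big(\langle b_i,e_i\rangle-\langle b'_i,e_{i+1}\rangle-\eta\big)_+\ \le\ \epsilon(D-h).\tag{15}$$
This is a polytope. The left side is at most $\sqrt3\,|s|$ by Cauchy–Schwarz, and the right side is at least $7\delta/4$. Hence $\delta\mathbb B\subseteq\mathcal C$, which is Assumption 2.

**Cost.** We have $\xi=\Phi p$ for the filter
$$\Phi(\zeta)=\epsilon\Big(\zeta^{L+M-1}-\frac1L\sum_{k=0}^{L-1}\zeta^k\Big),$$
where $\zeta$ is the unit delay. It satisfies $\Phi(1)=0$, and $|\Phi|\le1/2$ on the unit circle.

The Fejér–Riesz theorem states that a strictly positive cosine polynomial of degree at most $k$ equals $|\Psi|^2$ on the unit circle, for some real polynomial $\Psi$ of degree at most $k$ with no zeros in the closed unit disc. Choose $\Psi$ in this way with $|\Psi|^2=1-|\Phi|^2$. Define
$$x_t^TQx_t=|Ey_t|^2+|(\Psi p)_t|^2+\varsigma\,x_t^Tx_t,\qquad R=\varsigma I,$$
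with $\varsigma>0$ small. Assumption 1 holds. Since $|\Psi(1)|=1$, we have $d^2=D^2(1+\varsigma(L+M+1))$, which is at most $\bar d^{\,2}$ for small $\varsigma$. Only $\mathcal C$ and $v$ depend on the vectors $e_i$.

### 7.2 Lower Bound

Write
$$\pi_t=\langle p_t,e_0\rangle,\qquad\bar\pi_\tau=\frac1L\sum_{k=0}^{L-1}\pi_{\tau+k},\qquad\alpha_\tau=\pi_{\tau-M}-\pi_\tau .$$

**Lemma 3.** *For sufficiently small $\varsigma$, we have $V\le\bar V$, and every trajectory satisfies*
$$J-V\ \ge\ \sum_{t\ge1}\pi_t^2-S^2-(M-1)h^2-\Gamma.\tag{16}$$

*Proof.* We may assume $J<\infty$, so that $(p_t)_{t\ge1}$ is square summable. Replace $p_t$ by zero for $t<-L-M$, and apply Parseval's identity with $|\Phi|^2+|\Psi|^2=1$. The terms with $t\le0$ do not depend on $p_1,p_2,\dots$. Hence there is a constant $c_0$ such that, for every square summable continuation,
$$\sum_{t\ge0}\big(|\xi_t|^2+|(\Psi p)_t|^2\big)=c_0+\sum_{t\ge1}|p_t|^2.\tag{17}$$
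In particular, $J\ge c_0+\sum_{t\ge1}\pi_t^2$.

To bound $c_0$, take the continuation $p^+=(p_t)_{t\ge1}$ for which $(\Psi p)_t=0$ for all $t\ge1$. It exists and decays geometrically because $\Psi$ has no zeros in the closed unit disc. Write $\xi=\xi^0+\Phi p^+$, where $\xi^0$ is the response to the zero continuation. The sequence $\xi^0$ has at most $2L$ nonzero terms, each of norm at most $\epsilon D=2\delta$. Thus
$$\|\xi\|^2\le2\|\xi^0\|^2+2\|\Phi p^+\|^2\le16L\delta^2+\tfrac12\|p^+\|^2,$$
and (17) gives $c_0\le D^2+16L\delta^2\le\bar V/2$.

Now consider the comparison trajectory with $p_t=he_0$ for $1\le t\le L+M-1$, with $p_t=0$ afterwards, and with $w^i_\tau=\beta\alpha_\tau e_i$. It has
$$\alpha_\tau=\begin{cases}D-h,&1\le\tau\le M,\\ h,&L+M\le\tau\le L+2M-1,\\0,&\text{otherwise.}\end{cases}$$
Its state is zero from time $2L+3M-1\le N$ on, so it is a plan.

This plan is feasible. All blocks lie in $\Lambda\mathbb B$, and every term of the sum in (15) vanishes. For $\tau\le M$ we have $\pi_{\tau-M}=D$ and $\bar\pi_\tau\ge h$. For $\tau>M$ we have $\pi_{\tau-M}\le h\le D-h$ and $\bar\pi_\tau\ge0$. In both cases (15) holds.

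The blocks $b_i,b_i'$ contribute $2nM\beta^2((D-h)^2+h^2)<\Gamma$ to its cost. Choose $\varsigma$ so small that this contribution and the $\varsigma$-terms together are at most $\Gamma$. Neither depends on the $e_i$. Then (17) gives
$$V\le c_0+S^2+(M-1)h^2+\Gamma\le\bar V/2+3S^2\le\bar V,$$
and (16) follows. ∎

**Lemma 4.** *Let $m$ be as in Appendix B. For any controller with budget $(\ell,W)$, the following holds with probability at least $9/10$. If the constraints are satisfied at all times, then for $1\le\tau\le T$,*
$$\epsilon\,(\pi_{\tau-M}-\bar\pi_\tau)_++\frac1{\sqrt n}\big(\beta\alpha_\tau-(n+1)\eta\big)_+\le\epsilon(D-h).\tag{18}$$

The proof is in Appendix B.

*Proof of Theorem 2.* Part (a) has been verified. Consider a run on which (18) holds. By (14), part (b) follows if we show $J-V\ge3\Delta/4$.

**Case 1: $T\le L$.** Here $M=T$. For $1\le\tau\le M$ we have $\pi_{\tau-M}=D$, so (18) gives
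$$\bar\pi_\tau\ \ge\ h+\frac\beta{\epsilon\sqrt n}\Big(\frac{3D}4-\pi_\tau\Big)_+.\tag{19}$$

Suppose first that $\pi_\tau>D/2$ for all $1\le\tau\le M$. Since $\bar\pi_1\ge h$ and $h\le D/8$,
$$\sum_{t=1}^L\pi_t^2\ge S^2+\sum_{t=1}^L(\pi_t-h)^2\ge S^2+\frac9{64}MD^2 .$$
We also have $\Gamma\le\Delta\le MD^2/16$. Hence (16) gives $J-V\ge MD^2/8-\Delta\ge\Delta$.

Suppose instead that $\pi_\tau\le D/2$ for some $1\le\tau\le M$. Then (19) and the definitions of $\beta$ and $\epsilon$ give
$$\sqrt L\,\bar\pi_\tau\ge S+\gamma\sqrt\Gamma,\qquad\gamma=\frac{D\sqrt L}{8\delta n\sqrt{2M}}.$$
Since $n\le2\ell M$,
$$\gamma^2S^2\ge\frac{D^2(34\Omega)^2}{512M^3}\ge\frac{D^2\Omega^2}{M^3}\ge\Delta .$$
The last step uses $M^2\le\Omega$ if $\Omega\ge1$, and $M=1$ otherwise. By Cauchy–Schwarz,
$$\sum_{t\ge1}\pi_t^2-S^2\ \ge\ L\bar\pi_\tau^2-S^2\ \ge\ 2\sqrt{\Delta\Gamma}+\frac{\Delta\Gamma}{S^2}\ \ge\ \Gamma+\Delta .$$
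The final inequality holds both when $\Gamma=\Delta$ and when $\Gamma=S^2\le\Delta$. So (16) gives $J-V\ge\Delta-(M-1)h^2$. If $M=1$, this equals $\Delta$. If $M>1$, then $\Delta=MD^2/16\ge4Mh^2$, so it is at least $3\Delta/4$.

**Case 2: $T>L$.** Here $M=L$, $\Omega\ge T^2$, and $\Delta=TD^2/16\ge4S^2$. Thus $\Gamma=S^2$ and $\beta=h/(D\sqrt{2n})$.

By (18), $\beta\alpha_\tau\le2\delta\sqrt n+\delta\le3\delta\sqrt n$. Using $n\le2\ell T$, we obtain for $1\le\tau\le T$
$$\pi_{\tau-L}-\pi_\tau\le\frac{6\sqrt2\,\ell T\delta D}h=\frac{6\sqrt2\,TLD}{34\,\Omega}\le\frac{LD}{4T}.$$
The difference $D-\pi_\tau$ is a sum of $\lceil\tau/L\rceil\le2T/L$ such terms. Therefore $\pi_\tau\ge D/2$ for all $\tau\le T$, and (16) gives
$$J-V\ge TD^2/4-3S^2\ge\Delta .$$
This proves (b).

If $\bar\omega\ge2^{17}N^2$, then $T\ge N>L$, so Case 2 applies. There $x_t\ne0$ for all $t\le T$, and $T\ge\sqrt\Omega/2$. This proves (c). ∎

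### 7.3 Optimality of the Governor

Fix $W\ge N\ge5$ and parameters satisfying (13). Consider all instances that satisfy Assumptions 1 and 2 with $d\le\bar d$ and $V\le\bar V$. Write $\ell^*=\ell^*(\bar V)$.

**Corollary 2.** *Among controllers with budget $(\ell,W)$ that satisfy the constraints on all these instances, the smallest regret that can be guaranteed is*
$$\Theta\Big(\bar d^{\,2}\min\big\{(\ell^*/\ell)^{1/2},\ (\ell^*/\ell)^2\big\}\Big).$$
*If $\ell^*/\ell\ge N^2/c$, the smallest settling time that can be guaranteed is $\Theta(\sqrt{\ell^*/\ell})$. The implied constants are absolute, and Algorithm 1 attains both orders without knowing $\bar V$.*

*Proof.* The bounds in Theorem 1 increase with $d$ and $V$. Combine them with Theorem 2. ∎

A common sufficient condition for stability of suboptimal MPC is a feasible solution whose cost is within one stage cost of the optimum; see [2, Theorem 4]. The next result compares the work needed for one such solution with the work needed for the whole governed maneuver.

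**Corollary 3.** *Suppose a method uses $j\ge1$ rounds and, on each instance, returns with probability above $1/10$ a feasible plan of cost at most $V+\bar d^{\,2}$. Then $j\ge c^2\ell^*$. In contrast, Algorithm 1 with $\ell=1$ uses at most $1+3\sqrt{\ell^*}$ rounds in total, and the plant is at the target for all $t\ge5N+6\sqrt{\ell^*}$.*

*Proof.* Running the method at $t=0$ and applying its plan defines a controller with $\ell=j$. Theorem 2(b) then forces $c\min\{\sqrt{\bar\omega},\bar\omega^2\}\le1$, so $\ell^*/j=\bar\omega\le c^{-2}$. The second claim is Theorem 1(b). ∎

When $\ell^*$ is much larger than $N$, the governed plant thus arrives before the same processor could be guaranteed to have solved the first OCP to that accuracy.

**Remark 4.** As is usual in oracle complexity, the dimension of the hard instance grows with the parameters, although only logarithmically in $W$. Theorem 2 does not exclude better rates for a fixed plant, or for methods that use an explicit description of $\mathcal C$, such as interior-point methods.

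## 8 Conclusion

For setpoint changes from rest, the worst-case price of a limited first-order budget is set by the single ratio $\ell^*/\ell$. Below the critical budget it equals the cost of waiting about $\sqrt{\ell^*/\ell}$ steps, and above it the price decays quadratically. A computation governor with two reference ramps achieves this for every stabilizable linear plant with convex constraints. In the range (13), no projection-based controller does better by more than a constant factor. The sharp constant, the range $V>Nd^2$, and the optimal regret under persistent disturbances remain open.

## Appendix A: Proof of Lemma 1

There is nothing to prove if $V=\infty$. Let $y^*$ solve (2), and put $s^*=Ey^*$, $s^j=Ey^j$, and $g^j=s^j-z^j$.

Let $j\ge2$. Optimality of $y^j$ in (6) gives $\langle y^j,y^*-y^j\rangle+\langle\mu^j,s^*-s^j\rangle=0$. Therefore
$$\|y^j\|^2-V+\|y^j-y^*\|^2=2\langle\mu^j,s^*-z^j\rangle-2\langle\mu^j,g^j\rangle.\tag{A1}$$
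Since $s^*\in\mathcal Z$, the projection defining $z^j$ gives $\langle\mu^j+\rho_j(s^{j-1}-s^j),\,s^*-z^j\rangle\le0$. Hence
$$\begin{aligned}2\langle\mu^j,s^*-z^j\rangle&\le2\rho_j\langle s^j-s^{j-1},s^*-z^j\rangle\\&=\rho_j\big(\|g^j\|^2+\|s^{j-1}-s^*\|^2-\|s^j-s^*\|^2-\|s^{j-1}-z^j\|^2\big).\end{aligned}$$
The dual update gives
$$2\rho_j\langle\mu^j,g^j\rangle=\|\mu^j\|^2-\|\mu^{j-1}\|^2+\rho_j^2\|g^j\|^2 .$$
Multiply (A1) by $\rho_j$ and substitute these two relations. Using $\|s^j-s^*\|\le\|y^j-y^*\|$ and $\rho_{j+1}^2\le\rho_j^2+\rho_j$, we get
$$\rho_j(\|y^j\|^2-V)+\|\mu^j\|^2+\rho_{j+1}^2\|s^j-s^*\|^2\le\|\mu^{j-1}\|^2+\rho_j^2\|s^{j-1}-s^*\|^2.\tag{A2}$$

For $j=1$,
$$V-\|y^1\|^2=\|y^1-y^*\|^2\ge\|s^1-s^*\|^2\ge\|g^1\|^2 .$$
Since $\rho_1^2+\rho_2^2=\rho_1$, the left side of (A2) is nonpositive at $j=1$. Summing over the iterations gives
$$\sum_{i\le j}\rho_i(\|y^i\|^2-V)+\|\mu^j\|^2\le0 .$$
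Let $P_j=\sum_{i\le j}\rho_i=j(j+1)/10$. Then $\mu^j=P_j(E\bar y-\bar z)$, and convexity yields $\|\bar y\|^2+P_jr^2\le V$. ∎

## Appendix B: Proof of Lemma 4

Let $N_0=nW(2n+1)+T$, and take any integer
$$m\ge32\Lambda^2\eta^{-2}\ln(20N_0).$$
The right side does not depend on $m$. Condition on the controller's random seed, so that the controller is deterministic.

Let $\mathcal C_0=\mathcal B^{2n+1}$. For $1\le j\le n-1$, define $\mathcal C_j$ like $\mathcal C$, but with the sum in (15) restricted to $i<j$. Then $\mathcal C\subseteq\mathcal C_j$, and $\mathcal C_j$ depends only on $e_0,\dots,e_j$.

Consider a modified run. The offline queries, which we call round $0$, are answered by $\Pi_{\mathcal C_0}$. Online round $j$ is answered by $\Pi_{\mathcal C_j}$, for $1\le j\le\ell T=n-1$. The command reveals only $e_0$, and the state is determined by the controller's own inputs. By induction, the queries of round $j$ depend only on the $e_i$ with $i<j$. The inputs $u_0,\dots,u_{T-1}$ depend only on $e_0,\dots,e_{n-1}$.

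For $i\ge j$, the set $\mathcal C_j$ restricts the blocks $b_i,b_i'$ only to lie in $\mathcal B$. In an answer of round $j$, these blocks are therefore the projections onto $\mathcal B$ of the corresponding query blocks. In round $0$ the same holds for $\xi$. Consider the following inner products in the modified run:

- $\langle b_i,e_i\rangle$ and $\langle b_i',e_{i+1}\rangle$, for each answer of each round $j$ and each $i\ge j$;
- $\langle\xi,e_0\rangle$, for each answer of round $0$;
- $\langle\Pi_{\mathcal B}w^n_\tau,e_n\rangle$, for $1\le\tau\le T$.

There are at most $N_0$ of them. Each pairs some $e_k$ with a vector that is independent of $e_k$ and has norm at most $2\Lambda$. By Hoeffding's inequality, each exceeds $\eta/2$ in absolute value with probability at most $2\exp(-m\eta^2/(32\Lambda^2))$. With probability at least $9/10$, none does.

On this event, the omitted terms of the sum in (15) vanish at every answer. For answers of round $0$, the remaining term is at most $\eta/2\le\epsilon(D-h)$. So every answer lies in $\mathcal C$. A projection onto a superset of $\mathcal C$ that lands in $\mathcal C$ is the projection onto $\mathcal C$. By induction, the true run agrees with the modified run through the choice of $u_{T-1}$.

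Suppose the true run satisfies the constraints, and let $1\le\tau\le T$. The constraint at time $\tau+L-1$ gives $w^n_\tau\in\mathcal B$, so $\langle w^n_\tau,e_n\rangle\le\eta/2$. By telescoping,
$$\sum_{i=0}^{n-1}\big(\langle w^i_\tau,e_i\rangle-\langle w^{i+1}_\tau,e_{i+1}\rangle-\eta\big)_+\ \ge\ \big(\beta\alpha_\tau-(n+1)\eta\big)_+ .$$
Substituting this into (15) at time $\tau+L-1$ gives (18). ∎
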